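\documentclass[aps,pra,onecolumn,notitlepage,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\FK}{\mathcal{F}_K}

\begin{document}

\title{A short proof of the fidelity bound for Gibbs state preparation
with a truncated entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum Gibbs state can be approximated by minimizing a free energy whose
entropy term is cut off at order $K$ of its Taylor series. Wang, Li and Wang
gave a lower bound on the resulting fidelity. In this paper, we derive their
bound from one geometric series and the inequality of arithmetic and geometric
means. The proof needs no spectral cutoff and no Pinsker or Fuchs--van de Graaf
inequality, and it improves the error term quadratically. The original statement
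needs one correction: its rank parameter must control the truncation error of
the Gibbs state. If it is only the rank $r$ of the output, as printed, the
statement is false. We prove the printed version in dimension
$d\le2\sqrt{r(K+1)}$ and show that, for $K+1\ge16r$, this range is optimal up to
a constant factor.
\end{abstract}

\maketitle

\section{Introduction}

Gibbs states are a basic input for quantum simulation, optimization and
learning. For a Hamiltonian $H$ on a space of dimension $d$ and an inverse
temperature $\beta>0$, the Gibbs state is $\rho_G=e^{-\beta H}/Z$, where
$Z=\tr e^{-\beta H}$. It is the state of least free energy, so one may try to
reach it by training a parameterized circuit~\cite{WuHsieh,CLW}. The von Neumann
entropy is the expensive part of this loss. Wang, Li and Wang~\cite{WLW}
replaced it by $K$ terms of its Taylor series, which can be measured by swap
tests.

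Their main theorem concerns an output $\rho$ that minimizes the truncated loss
to within $\epsilon$. It asserts that
\begin{equation}\label{eq:WLW}
F(\rho,\rho_G)\ \ge\
1-\sqrt{2\Big(\beta\epsilon+\frac{2r}{K+1}(1-\Delta)^{K+1}\Big)},
\end{equation}
where $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ is the fidelity, $r$ is a rank
parameter, and $\Delta$ is chosen so that
\begin{equation}\label{eq:Delta}
0<\Delta<e^{-1},\qquad -\Delta\ln\Delta<\frac{(1-\Delta)^{K+1}}{K+1}.
\end{equation}
Their proof splits the spectrum at $\Delta$, treats the large eigenvalues by a
telescoping sum and the small ones by monotonicity of $-x\ln x$, and balances
the two estimates. It then passes from relative entropy to trace distance by the
quantum Pinsker inequality, and from there to fidelity by the Fuchs--van de
Graaf inequality. The bound is quoted by Du and Tao~\cite{DuTao} and by Shin et
al.~\cite{Shin}. We know of no other proof.

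The meaning of $r$ requires care. Theorem~1 of Ref.~\cite{WLW} takes $r$ to be
the rank of $\rho$. Its proof, however, uses one symbol $\delta_0$ for the
truncation errors of both $\rho$ and $\rho_G$, and $\rho_G$ has rank $d$. That
argument therefore gives Eq.~\eqref{eq:WLW} when the truncation error of
$\rho_G$ is also at most $r(1-\Delta)^{K+1}/(K+1)$, for instance when $r=d$.
Some such proviso is unavoidable, since \emph{the statement as printed is false}
(Proposition~\ref{prop:counter}).

In this paper, we give a short proof of Eq.~\eqref{eq:WLW} that covers every
case the original argument covers and reaches a stronger conclusion. The point
is that the factor $(1-\Delta)^{K+1}$, although it looks exponentially small,
always exceeds $1/2$. Nothing is lost by discarding the cutoff $\Delta$, and the
truncation error is then bounded by a geometric series. The fidelity can also be
estimated directly, without the trace distance.

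We claim no novelty for our two lemmas, though both are proved in full. The tail
in Lemma~\ref{lem:tail} is known in statistics as the bias of Zhang's entropy
estimator~\cite{Zhang}, and bias bounds of the form ``alphabet size over sample
size'' are standard there~\cite{Paninski}. Lemma~\ref{lem:fid} is a known
R\'enyi entropy bound, which Carlen and Lieb~\cite[Eq.~(2.9)]{CL} used as a
substitute for Pinsker's inequality. The weights in its proof are those of
Nussbaum and Szko\l a~\cite{NS}.

\textbf{Organization.}
Sec.~\ref{sec:main} contains the theorem and its entire proof.
Sec.~\ref{sec:rank} examines what happens when $r$ is the output rank, and
Sec.~\ref{sec:disc} closes the paper. The Appendix verifies one example from
Sec.~\ref{sec:rank}.

\section{Main results}\label{sec:main}

\subsection{Loss function}

Fix an integer $K\ge1$ and write $n=K+1$ throughout. For a state $\omega$, the
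truncated entropy and the loss are
\begin{equation}
S_K(\omega)=\sum_{k=1}^K\frac1k\tr\big(\omega(I-\omega)^k\big),\qquad
\FK(\omega)=\tr(H\omega)-\beta^{-1}S_K(\omega).
\end{equation}
The truncation error is $\delta(\omega)=S(\omega)-S_K(\omega)$, where
$S(\omega)=-\tr\omega\ln\omega$. The relative entropy is
$S(\omega\|\sigma)=\tr\omega(\ln\omega-\ln\sigma)$.

A circuit prepares states $\rho(\bm\theta)$, and the optimizer returns
$\rho=\rho(\bm\theta_0)$ with
$\FK(\rho)\le\min_{\bm\theta}\FK(\rho(\bm\theta))+\epsilon$. The expressiveness
assumption of Ref.~\cite{WLW}, in the form used in the proof of its Lemma~2, is
$\min_{\bm\theta}\FK(\rho(\bm\theta))\le\FK(\rho_G)$. We need only the
consequence
\begin{equation}\label{eq:opt}
\FK(\rho)\le\FK(\rho_G)+\epsilon .
\end{equation}

\subsection{Error analysis}

\begin{theorem}\label{thm:main}
Let $\beta,\epsilon>0$ and let the state $\rho$ satisfy Eq.~\eqref{eq:opt}. Take
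$r=d$, or more generally any number $r$ with $\delta(\rho_G)\le r/(K+1)$. Then
\begin{equation}\label{eq:main}
F(\rho,\rho_G)\ \ge\
\exp\Big[-\frac12\Big(\beta\epsilon+\frac r{K+1}\Big)\Big].
\end{equation}
Consequently, Eq.~\eqref{eq:WLW} holds for every $\Delta$ satisfying
Eq.~\eqref{eq:Delta}.
\end{theorem}

The infidelity is thus at most linear in $\beta\epsilon+r/(K+1)$, where
Eq.~\eqref{eq:WLW} has a square root. We prepare the proof with one estimate for
the truncation error and one for the fidelity.

\begin{lemma}\label{lem:tail}
Every state $\omega$ satisfies $0\le\delta(\omega)\le\rank(\omega)/n$.
\end{lemma}

\begin{proof}
Since $-\ln x=\sum_{k\ge1}(1-x)^k/k$ on $(0,1]$, a nonzero eigenvalue $x$ of
$\omega$ contributes to $\delta(\omega)$ the nonnegative amount
\begin{equation}\label{eq:tail}
x\sum_{k\ge n}\frac{(1-x)^k}{k}\ \le\ \frac xn\sum_{k\ge n}(1-x)^k
\ =\ \frac{(1-x)^n}{n}\ \le\ \frac1n .
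\end{equation}
Zero eigenvalues contribute nothing.
\end{proof}

\begin{lemma}\label{lem:fid}
If $\rho,\sigma$ are states and $\sigma$ has full rank, then
$F(\rho,\sigma)\ge e^{-S(\rho\|\sigma)/2}$.
\end{lemma}

\begin{proof}
Take spectral decompositions $\rho=\sum_ip_i|u_i\rangle\langle u_i|$ and
$\sigma=\sum_jq_j|v_j\rangle\langle v_j|$ with all $p_i,q_j>0$. The weights
$w_{ij}=p_i|\langle u_i|v_j\rangle|^2$ sum to $1$, and
$S(\rho\|\sigma)=\sum_{i,j}w_{ij}\ln(p_i/q_j)$. The trace norm dominates the
trace, and the arithmetic mean dominates the geometric mean, so
\[
F(\rho,\sigma)\ \ge\ \tr\big(\sqrt\rho\sqrt\sigma\big)
=\sum_{i,j}w_{ij}\sqrt{q_j/p_i}
\ \ge\ \prod_{i,j}(q_j/p_i)^{w_{ij}/2}=e^{-S(\rho\|\sigma)/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:tail} gives $\delta(\rho_G)\le d/n$, so $r=d$ is an admissible
choice. Since $\ln\rho_G=-\beta H-\ln Z$, every state $\omega$ satisfies
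\begin{equation}\label{eq:identity}
\beta\FK(\omega)+\ln Z=S(\omega\|\rho_G)+\delta(\omega).
\end{equation}
Hence Eq.~\eqref{eq:opt} says that
$S(\rho\|\rho_G)+\delta(\rho)\le\beta\epsilon+\delta(\rho_G)$. As
$\delta(\rho)\ge0$, we get $S(\rho\|\rho_G)\le\beta\epsilon+r/n$, and
Lemma~\ref{lem:fid} yields Eq.~\eqref{eq:main}.

To deduce Eq.~\eqref{eq:WLW}, let $s$ denote the square root appearing in it. We
have $(1-\Delta)^n>n\Delta$ by Eq.~\eqref{eq:Delta}, and
$(1-\Delta)^n\ge1-n\Delta$ by Bernoulli's inequality. Adding the two gives
$2(1-\Delta)^n>1$, and therefore
\begin{equation}\label{eq:s}
\beta\epsilon+r/n\le s^2/2 .
\end{equation}
If $s\ge1$, Eq.~\eqref{eq:WLW} is trivial. Otherwise
$F(\rho,\rho_G)\ge e^{-s^2/4}\ge1-s^2/4\ge1-s$.
\end{proof}

\section{The rank of the output state}\label{sec:rank}

This section is not needed for Theorem~\ref{thm:main}. It shows that the
condition on $r$ cannot be replaced by $r=\rank\rho$, and then describes what
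remains true for that choice.

\subsection{Independent spins}

\begin{proposition}\label{prop:counter}
Let $K\ge4$, $\beta=1$, $\epsilon=1/100$, and
$H=2K\sum_{i=1}^m|1\rangle\langle1|_i$ on $m$ qubits. Then
$\rho=|0^m\rangle\langle0^m|$ minimizes $\FK$ over all states. For large $m$, it
violates Eq.~\eqref{eq:WLW} with $r=\rank\rho=1$, for every $\Delta\in(0,1)$.
\end{proposition}

\begin{proof}
For a state $\omega$, put $a=\langle0^m|\omega|0^m\rangle$. Each of the $K$
terms of $S_K(\omega)$ is at most $1-\tr\omega^2\le1-a^2\le2(1-a)$. Thus
$S_K(\omega)\le2K(1-a)\le\tr(H\omega)$, that is, $\FK(\omega)\ge0=\FK(\rho)$.
The fidelity $F(\rho,\rho_G)=(1+e^{-2K})^{-m/2}$ tends to $0$ as $m$ grows,
while the right side of Eq.~\eqref{eq:WLW} is at least $1-\sqrt{0.82}>0.09$.
\end{proof}

The expressiveness assumption holds in this example. Give each spin one ancilla,
rotate the ancilla by $R_y(\theta)$, and apply a CNOT from it to the spin. This
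circuit prepares both $\rho$ and $\rho_G$ exactly.

\subsection{Bounds in terms of the output rank}

The printed statement does hold if the dimension is not too large, and the
threshold has order $\sqrt{rn}$.

\begin{proposition}\label{prop:range}
Let $1\le r\le d$ be an integer and let $\Delta$ satisfy Eq.~\eqref{eq:Delta}.
\begin{enumerate}
\item[(a)] If $d\le2\sqrt{rn}$, then Eq.~\eqref{eq:WLW} holds for every state
$\rho$ of rank $r$ that satisfies Eq.~\eqref{eq:opt}.
\item[(b)] If $n\ge16r$ and $d\ge100\sqrt{rn}$, then for each $\beta>0$ there
are a Hamiltonian and a global minimizer of $\FK$ of rank $r$ that violates
Eq.~\eqref{eq:WLW} for all sufficiently small $\epsilon>0$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of (a)]
We may assume $s<1$. Eq.~\eqref{eq:s} used only Eq.~\eqref{eq:Delta}, so it
holds for the present $r$. Applying Eq.~\eqref{eq:main} with $d$ in place of
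$r$, we find
\[
1-F(\rho,\rho_G)\le\frac{\beta\epsilon}2+\frac d{2n}
\le\frac{\beta\epsilon}2+\sqrt{\frac rn}
\le\frac{s^2}4+\frac s{\sqrt2}\le s.\qedhere
\]
\end{proof}

The example for (b) is given in the Appendix. In arbitrary dimension, the output
rank can still be used if we compare $\rho$ with a best approximation to
$\rho_G$ of the same rank. Let $W$ be the sum of the $r$ largest eigenvalues of
$\rho_G$. Let $\tau$ be the restriction of $\rho_G$ to the corresponding
eigenvectors, divided by $W$.

\begin{proposition}\label{prop:lowrank}
Suppose that $\rho$ has rank $r$ and $\FK(\rho)\le\FK(\tau)+\epsilon$, as holds
for the output whenever the circuit can prepare $\tau$. Then
\begin{equation}
\sqrt W\,e^{-(\beta\epsilon+r/n)/2}\ \le\ F(\rho,\rho_G)\ \le\ \sqrt W .
\end{equation}
In particular, Eq.~\eqref{eq:WLW} holds with $F(\rho,\rho_G)/\sqrt W$ on the
left.
\end{proposition}

\begin{proof}
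We have $S(\tau\|\rho_G)=-\ln W$. Eq.~\eqref{eq:identity} and
Lemma~\ref{lem:tail} give $S(\rho\|\rho_G)\le\beta\epsilon-\ln W+r/n$, and
Lemma~\ref{lem:fid} gives the lower bound. For the upper bound, let $P$ project
onto the support of $\rho$. By the Cauchy--Schwarz inequality,
\[
F(\rho,\rho_G)=\|\sqrt\rho\,P\sqrt{\rho_G}\|_1
\le\|\sqrt\rho\|_2\,\|P\sqrt{\rho_G}\|_2=\sqrt{\tr(P\rho_G)}\le\sqrt W .
\]
The last assertion follows from Eq.~\eqref{eq:s}, as in the proof of
Theorem~\ref{thm:main}.
\end{proof}

\section{Discussions}\label{sec:disc}

We have obtained the fidelity guarantee for the truncated free energy from two
scalar inequalities. By Theorem~\ref{thm:main}, infidelity at most $\eta$ is
ensured once $\beta\epsilon\le\eta$ and $K+1\ge d/\eta$. To certify the same
accuracy, Eq.~\eqref{eq:WLW} with $r=d$ needs $K+1>2d/\eta^2$. A small output
rank does not by itself make a low truncation order sufficient.
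Proposition~\ref{prop:lowrank} identifies the missing condition: the lowest $r$
levels must carry almost all of the Gibbs weight.

\appendix
\section{Supplementary proof for Proposition~\ref{prop:range}(b)}

Let $P$ be a projection of rank $r$, and set
\[
E=\ln(8n/r),\qquad H=\beta^{-1}E\,(I-P),\qquad \rho=P/r .
\]

First, we check that $\rho$ minimizes $\FK$. Write $S_K(\omega)=\tr f(\omega)$
with $f(x)=\sum_{k=1}^Kx(1-x)^k/k$. The derivative
\[
f'(x)=\sum_{k=1}^K\frac{(1-x)^k}k-1+(1-x)^K
\]
decreases on $[0,1]$, so $f$ is concave there. We have
$f'(0)=\sum_{k=1}^K1/k\le1+\ln n$. At $x=1/r$, Eq.~\eqref{eq:tail} gives
$\sum_{k\ge n}(1-x)^k/k\le(r/n)(1-x)^n\le(1-x)^K$, whence
$f'(1/r)\ge\ln r-1$. Since $e^2<8$,
\[
f'(0)-f'(1/r)\le2+\ln(n/r)\le E .
\]
Choose an orthonormal basis whose first $r$ vectors span the range of $P$. Let
$x_1,\dots,x_d$ be the diagonal entries of a state $\omega$ in this basis, and
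put $\mu=\sum_{i>r}x_i$. Jensen's inequality gives
$\langle i|f(\omega)|i\rangle\le f(x_i)$. Bounding $f$ by its tangent at $1/r$
for $i\le r$, and by its tangent at $0$ for $i>r$, we obtain
\[
S_K(\omega)\le rf(1/r)+\mu\big(f'(0)-f'(1/r)\big)\le S_K(\rho)+E\mu .
\]
As $\beta\tr(H\omega)=E\mu$ and $\tr(H\rho)=0$, this says that
$\FK(\omega)\ge\FK(\rho)$.

Second, we estimate the fidelity. Put $u=2\sqrt{r/n}\le1/2$. We have
$Z=r+(d-r)r/(8n)$ and $d-r\ge99\sqrt{rn}$, so
\[
F(\rho,\rho_G)^{-2}=\frac Zr=1+\frac{d-r}{8n}>1+6u\ge(1-u)^{-2}.
\]
The last inequality holds because $(1-u)^{-2}$ is convex and equals $1+6u$ at
$u=0$ and $u=1/2$. Hence $F(\rho,\rho_G)<1-u$. The right side of
Eq.~\eqref{eq:WLW} is at least $1-\sqrt{2\beta\epsilon+u^2}$, which tends to
$1-u$ as $\epsilon\to0$. So Eq.~\eqref{eq:WLW} fails for all sufficiently small
$\epsilon>0$. \qed

\end{document}
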